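# A second-moment proof of the convergence rate of a plug-in bandwidth under long-range dependence

Claude

*Autonomous unpublished manuscript*

## Summary

Ray & Tsay (1997) stated a rate of convergence for an iterative plug-in bandwidth in kernel regression with long-memory errors. We give a short analysis of their algorithm that uses only second moments. One upper bound and one lower bound for the estimated curvature replace their cumulant calculations and expansions. The theorem as printed needs a correction, because consistent estimation of the memory parameters does not imply the stated rate. Under the original assumptions, with the risk minimised over bandwidths free of boundary effects, we show that the rate holds if the fitted error model reproduces the slope of the integrated variance to the same relative accuracy. This condition is also necessary when the parameters are estimated once. It holds for fractionally integrated autoregressive moving-average errors if the parameter estimates converge fast enough.

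*Some key words:* Bandwidth selection; Fixed-point iteration; Kernel regression; Long memory.

## 1. Introduction

Suppose that we observe

$$x_i=g(t_i)+\varepsilon_i\quad(i=1,\ldots,n),\tag{1}$$

where $g$ is a smooth trend on $[0,1]$ and the error autocovariances satisfy $\gamma(k)\sim C_3k^{-\alpha}$ with $0<\alpha<1$. Hall & Hart (1990) found the asymptotically optimal bandwidth for a kernel estimate of $g$. Ray & Tsay (1997) estimated that bandwidth by adapting the iteration of Gasser, Kneip & Köhler (1991) and Herrmann, Gasser & Kneip (1992). Their Theorem 1 states that, if the memory parameters are estimated consistently, the selected bandwidth satisfies

$$\hat h=h_{\rm M}\{1+O_p(r_n)\},\qquad r_n=n^{-q\alpha/\{2(4+\alpha)\}}.\tag{2}$$

Here $h_{\rm M}$ minimises the mean integrated squared error, $q\in(0,2]$ measures the smoothness of $g''$, and we have written $O_p$ for their $O$.

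Their proof bounds moments of all orders of quadratic forms in the errors by means of cumulants. It then expands the estimated curvature in three ranges of the pilot bandwidth, and refers to Herrmann et al. (1992) for the rest. Beran & Feng (2002) study the convergence of related algorithms when the errors follow a parametric fractional model. We know of no other proof for the selector considered here.

We show that the curvature estimate need not be expanded. An upper bound, from Plancherel's identity, makes small bandwidths grow. A lower bound, from a single test function, stops them from overshooting. Once the bandwidth has the right order, the triangle inequality gives the rate.

Several ingredients have precedents. The idea that each early step gains one inflation factor comes from Gasser et al. (1991). Kneip (1994) uses monotonicity to control a whole family of smoothers. Our lower bound is an instance of the semicontinuity exploited by Donoho (1988). Differentiation of the risk with respect to the bandwidth is familiar from Härdle, Hall & Marron (1988).

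Statement (2) is false under consistency alone, and it can fail even when the memory parameters are known. We therefore prove, under the printed hypotheses, a formula for $\hat h/h_{\rm M}$ that shows when (2) is true. In particular, (2) follows from two quantitative estimates that Ray & Tsay assert in their Appendix but do not list as hypotheses.

Section 2 defines the selector, § 3 states the results and § 4 gives examples and counterexamples. The proofs are in the Appendix.

## 2. Iterative bandwidth estimation

### 2·1. *The target bandwidth*

Let $X(u)=x_i$ for $(i-1)/n<u\le i/n$, with $X=0$ outside $(0,1]$. For a kernel $J$ write $J_h(u)=h^{-1}J(u/h)$. The estimates of $g$ and $g''$ are the convolutions

$$\hat g_h=K_h*X,\qquad \hat g_2(\cdot,b)=b^{-2}K_{2,b}*X.$$

Fix $0<\delta<\frac12$ and put $T=[\delta,1-\delta]$. Let the weight $v$ be continuous on $T$, positive in its interior and zero outside $T$. Define

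$$\|f\|^2=\int vf^2,\qquad I=\|g''\|^2,\qquad \hat I(b)=\|\hat g_2(\cdot,b)\|^2,$$

$$M(h)=E\|\hat g_h-g\|^2,\qquad V(h)=\int v\operatorname{var}(\hat g_h),\qquad D(h)=-hV'(h).$$

We take $h_{\rm M}$ to be any minimiser of $M$ over $(0,\delta]$, the range in which $\hat g_h$ has no boundary effects on $T$. Its usual approximation is

$$h_{\rm opt}=\left(\frac{A}{n^\alpha C_2^2I}\right)^{1/(4+\alpha)},\tag{3}$$

where

$$A=\alpha C_3C_4,\qquad C_2=\int x^2K(x)\,dx,\qquad C_4=\int v\iint|x-y|^{-\alpha}K(x)K(y)\,dx\,dy.$$

Ray & Tsay write $2p+\alpha$ in the exponent, with $p$ the order of $K$. Their kernel is a symmetric density, so this order is two.

### 2·2. *The algorithm*

The memory parameters are $\alpha$ and the spectral constant $c$, which is related to $C_3$ by

$$C_3=\frac{2\pi c\,\Gamma(\alpha)}{\Gamma(\frac12-\frac12\alpha)\Gamma(\frac12+\frac12\alpha)}.$$

Thus $A$ is a smooth positive function of $(\alpha,c)$. Step $j$ uses estimates $(\hat\alpha_j,\hat c_j)$ and the corresponding value $\hat A_j$. The estimates may be computed once or updated at each step, and may depend on the data in any way.

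**Algorithm.** *Given $h_0$, compute for $j=1,2,\ldots$*

$$\rho_j=n^{\hat\alpha_j/\{2(4+\hat\alpha_j)\}},\qquad b_j=\rho_jh_{j-1},\qquad h_j=\rho_j^{-2}\left\{\frac{\hat A_j}{C_2^2\hat I(b_j)}\right\}^{1/(4+\hat\alpha_j)}.\tag{4}$$

These are Steps 4 and 5 of Ray & Tsay (1997). Put

$$\rho=n^{\alpha/\{2(4+\alpha)\}},\qquad H=\lfloor 2(4+\alpha)/\alpha\rfloor.$$

Then $h_{\rm opt}\asymp\rho^{-2}$, $r_n=\rho^{-q}$ and $n<\rho^{H+1}$.

## 3. Asymptotic results

We work under the following conditions.

*Assumption* 1. The design points are $t_i=(i-\frac12)/n$.

*Assumption* 2. The errors have mean zero and are covariance stationary, with $\gamma(k)\sim C_3k^{-\alpha}$ for some $C_3>0$ and $0<\alpha<1$.

*Assumption* 3. The trend has $s$ bounded derivatives and $g^{(s)}$ is Hölder continuous with exponent $s'-s$, where $s<s'\le s+1$ and $s'>2$. For some $l\in\{0,\ldots,s-1\}$, the function $g^{(l)}$ is not constant on $T$ and attains its maximum or minimum over $[0,1]$ at a point of $T$. We set $q=\min(2,s'-2)$.

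*Assumption* 4. The kernel $K$ is an even probability density, Lipschitz on the real line, with support $[-1,1]$. The kernel $K_2$ is even, Lipschitz on $[-1,1]$ and zero elsewhere, with $\int K_2=0$ and $\int x^2K_2=2$.

*Assumption* 5. The estimates are consistent: $\sup_j(|\hat\alpha_j-\alpha|+|\hat c_j-c|)\to0$ in probability. The starting value satisfies $h_0\ge1/n$, and $b_1\to0$ in probability.

Assumptions 1–4 are those of Ray & Tsay, without strict stationarity or moments beyond the second. They imply $I>0$. Indeed, if $g''=0$ on $T$, then $l=0$ and $g'$ is a nonzero constant on $T$, which rules out an extremum there.

The first part of Assumption 5 is ordinary consistency if the estimates are computed once or the number of steps is fixed. The second part admits the start $n^{-\alpha}$ of the original proof. It also admits $n^{-\hat\alpha_1}$, $n^{-1}$ and any start of the short-memory order $n^{-1/5}$.

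Our first proposition describes the iteration.

**Proposition 1.** *Under Assumptions 1–5 there is a constant $C$ such that, with probability tending to one, uniformly in $j\ge H$,*

$$b_j=\rho^{-1+o(1)},\qquad b_j\le C\rho_j\rho_{j-1}^{-2},\qquad|\hat I(b_j)-I|\le Cb_j^q.$$

The second shows that $h_{\rm M}$ solves an equation of the same form as (4).

**Proposition 2.** *Under Assumptions 1–4, $h_{\rm M}\sim h_{\rm opt}$, $D(h_{\rm M})\sim A(nh_{\rm M})^{-\alpha}$ and*

$$C_2^2Ih_{\rm M}^4=D(h_{\rm M})\{1+O(r_n^2)\}.$$

It remains to compare the fitted slope of the variance with the true one. Their ratio is

$$\Lambda_j=\hat A_j(nh_{\rm M})^{-\hat\alpha_j}/D(h_{\rm M}).\tag{5}$$

This ratio depends on the data only through $(\hat\alpha_j,\hat c_j)$.

**Theorem 1.** *Let Assumptions 1–5 hold.*

(i) *With probability tending to one, uniformly in $j\ge H$,*

$$(h_j/h_{\rm M})^{4+\hat\alpha_j}=\Lambda_j\{1+O(b_j^q)\}.\tag{6}$$

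(ii) *If $\sup_j|\Lambda_j-1|=O_p(r_n)$, then*

$$\sup_{j\ge H}|h_j/h_{\rm M}-1|=O_p(r_n).\tag{7}$$

(iii) *If the estimates are not updated, the condition in* (ii) *is necessary for* (2) *to hold with $\hat h=h_j$ for even one $j\ge H$.*

Because (7) is uniform, it covers any stopping rule that takes at least $H$ steps, and any limit point of the iteration. The original proof takes more than $H-1+2/q$ steps.

The condition in (ii) can be checked as follows.

**Corollary 1.** *Let Assumptions 1–5 hold, and suppose that*

$$\sup_j(|\hat\alpha_j-\alpha|\log n+|\hat c_j-c|)=O_p(r_n).\tag{8}$$

*Then* (7) *holds if either*

$$\sum_{|k|\le m}\gamma(k)=\frac{2C_3}{1-\alpha}m^{1-\alpha}\{1+O(m^{-\beta})\}\tag{9}$$

*with $\beta=q\alpha/8$, or, uniformly for $\frac12h_{\rm opt}\le h\le2h_{\rm opt}$,*

$$V(h)=C_3C_4(nh)^{-\alpha}[1+O\{(nh)^{-q\alpha/4}\}].\tag{10}$$

*Remark.* In proving their Proposition 1, Ray & Tsay assert estimation errors of order $n^{-2\alpha/(4+\alpha)}$, which is stronger than (8). In proving their Proposition 2, they assert a variance expansion with relative error $O\{(nh)^{-\alpha}\}$, which is stronger than (10). Corollary 1 therefore contains their theorem, for every $\alpha$ and $q$, once these two assertions are made hypotheses. Like their theorem, it takes the parameter estimates as given. We make no claim about log-periodogram estimates computed from residuals.

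## 4. Examples

The first example covers the error models simulated by Ray & Tsay. The other two show that neither (8) nor the condition on the errors can simply be dropped.

*Example* 1. For an ARFIMA$(0,d,0)$ process with $d=(1-\alpha)/2$, Hosking (1981) gives $\gamma(k)=C_3\Gamma(k+d)/\Gamma(k+1-d)$ for $k\ge0$. By induction,

$$\sum_{|k|\le m}\gamma(k)=\frac{C_3\Gamma(m+1+d)}{d\,\Gamma(m+1-d)},$$

so (9) holds with $\beta=1$. A stationary invertible autoregressive moving-average filter convolves $\gamma$ with a geometrically decaying sequence whose sum is positive. Shifting the range of summation by $i$, where $|i|\le m/2$, changes the sum by $O(|i|m^{-\alpha})$, and larger shifts have geometrically small weight. Hence (9) holds with $\beta=1$ for the filtered process too.

*Example* 2. In any model satisfying Assumptions 1–4, take the consistent estimates $\hat\alpha_j=\alpha+1/\log n$ and $\hat c_j=c$. Since $nh_{\rm M}\asymp n^{4/(4+\alpha)}$, Proposition 2 gives $\Lambda_j\to\exp\{-4/(4+\alpha)\}$. By (6), for $j\ge H$,

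$$h_j/h_{\rm M}\to\exp\{-4/(4+\alpha)^2\}\ne1$$

in probability. The same happens if $1/\log n$ is added to any estimate of $\alpha$ covered by Corollary 1.

*Example* 3. Add independent standard Gaussian white noise to a Gaussian ARFIMA$(0,d,0)$ process, and use the true $\alpha$ and $c$ in (4). All the original hypotheses hold.

By Example 1 and Lemma A3, the fractional component contributes $A(nh)^{-\alpha}[1+O\{(nh)^{-1}\}]$ to $D(h)$. For the white noise, the $y$-integral in (A4) is the integral of $K$ over an interval of length $(nh)^{-1}$ containing $x$. With $L=(xK)'$, its contribution is therefore asymptotic to

$$2(nh)^{-1}\int v\int LK=(nh)^{-1}\int v\int K^2.$$

It follows that $1-\Lambda_j\asymp(nh_{\rm M})^{\alpha-1}\asymp\rho^{-8(1-\alpha)/\alpha}$. By Theorem 1, (2) holds if and only if $\alpha\le8/(8+q)$. Here (9) holds with $\beta=1-\alpha$, so the exponent $q\alpha/8$ in Corollary 1 gives the exact threshold in this family.

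## Appendix

### *Proofs*

Write $X=G+e$, where $G$ and $e$ are the step functions formed from $g(t_i)$ and $\varepsilon_i$. The letter $C$ denotes a constant that may change between occurrences.

Let $J$ be bounded, even and zero outside $[-1,1]$. Taylor's formula and $\sup_{(0,1]}|G-g|=O(n^{-1})$ give, uniformly for $t\in T$ and $0<h\le\delta$,

$$J_h*G(t)=g(t)\int J+\tfrac12h^2g''(t)\int x^2J+O(h^{2+q}+n^{-1}).\tag{A1}$$

If $t$ and $u$ lie in cells $k$ apart, then $n|t-u|\le k+1$ and $|\gamma(k)|\le C(k+1)^{-\alpha}$. Hence

$$|E\{e(t)e(u)\}|\le C(n|t-u|)^{-\alpha}.\tag{A2}$$

Proposition 1 rests on the following two bounds.

**Lemma A1.** *Under Assumptions 1–4, with probability tending to one, for all $b\in[1/n,\delta]$,*

$$\|\hat g_2(\cdot,b)-g''\|\le C\{b^q+(\rho^2b)^{-(4+\alpha)/2}\log n\}.$$

*Proof.* Since $K_2$ is integrable and of bounded variation, its Fourier transform satisfies $|\mathcal FK_2(\omega)|^2\le C/(1+\omega^2)$. Plancherel's identity gives $\|K_{2,b}*e\|^2\le CQ(b)$, where

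$$Q(b)=\frac1\pi\int\frac{|\mathcal Fe(\omega)|^2}{1+b^2\omega^2}\,d\omega=\frac1b\iint e(t)e(u)\exp(-|t-u|/b)\,dt\,du.$$

The first expression shows that $Q$ is nonnegative and nonincreasing. The second, with (A2), shows that $EQ(b)\le C(nb)^{-\alpha}$.

Apply Markov's inequality at the $O(\log n)$ points $b=2^m/n$ in $[1/n,1]$. With probability $1-O(1/\log n)$, we have $Q(b)\le(nb)^{-\alpha}\log^2n$ at all of them. By monotonicity, the same bound holds throughout $[1/n,1]$ with an extra factor of two.

By (A1), $\|b^{-2}K_{2,b}*G-g''\|\le C(b^q+b^{-2}n^{-1})$. The lemma follows because

$$b^{-2}n^{-1}\le b^{-2}(nb)^{-\alpha/2}=(\rho^2b)^{-(4+\alpha)/2}.\qquad\square$$

**Lemma A2.** *Under Assumptions 1–4 there is $a>0$ such that, for any positive sequence $\eta_n\to0$, with probability tending to one, $\hat I(b)\ge a$ for all $0<b\le\eta_n$.*

*Proof.* Since $I>0$, there is a smooth $\phi$ with compact support in the interior of $T$ and $\int\phi g''=1$. As $K_2$ is even, Taylor's formula for $\phi$ gives

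$$\int\phi\,\hat g_2(\cdot,b)=\int X\,b^{-2}(K_{2,b}*\phi)=\int X\phi''+O(b^2)\int|X|.$$

Here $\int|X|=O_p(1)$. The mean of $\int X\phi''$ tends to $\int g\phi''=1$, and its variance is $O(n^{-\alpha})$ by (A2). With probability tending to one, the left side therefore exceeds $\frac12$ for all $b\le\eta_n$. By the Cauchy–Schwarz inequality, its square is at most $\hat I(b)\int\phi^2/v$. □

*Proof of Proposition* 1. Choose $\eta_n\to0$ so slowly that $\eta_n\ge\rho^{-1/2}$ and that, with probability tending to one, both $b_1$ and the supremum in Assumption 5 are at most $\eta_n$. Work on the intersection of this event with those of Lemmas A1 and A2, for large $n$. The argument is now deterministic, and every $o(1)$ is uniform in $j$. In particular, $\rho_j=\rho^{1+o(1)}$.

If $b_j\le\eta_n$, then Lemma A2 and (4) give $h_j\le C\rho_j^{-2}$, so that

$$b_{j+1}\le C\rho_{j+1}\rho_j^{-2}=\rho^{-1+o(1)}\le\eta_n.$$

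By induction, these upper bounds hold for all $j\ge1$.

If $h_{j-1}\ge1/n$, then $b_j\in[1/n,\delta]$. Lemma A1 gives $\hat I(b_j)^{1/(4+\hat\alpha_j)}\le\rho^{o(1)}\max\{1,(\rho^2b_j)^{-1}\}$, and (4) yields

$$h_j\ge\rho^{-o(1)}\min(\rho^{-2},\rho h_{j-1}).\tag{A3}$$

The right side is at least $1/n$, so (A3) also holds for all $j\ge1$. For $j\ge H-1$, apply it to the last $H-1$ steps. Since $n<\rho^{H+1}$,

$$h_j\ge\rho^{-o(1)}\min(\rho^{-2},\rho^{H-1}/n)=\rho^{-2-o(1)}.$$

Together with the upper bound, this gives $b_j=\rho^{-1+o(1)}$ for $j\ge H$. The second term in Lemma A1 is then $\rho^{-2-\alpha/2+o(1)}$, which is at most $b_j^q$ because $q\le2$. The triangle inequality gives $|\hat I(b_j)^{1/2}-I^{1/2}|\le Cb_j^q$, and the result follows. □

*Proof of Proposition* 2. We have $M(h)=\|K_h*G-g\|^2+V(h)$, which is continuous in $h$. By (A1) and (A2), $M(h_{\rm opt})\to0$. We first locate the minimiser and then differentiate.

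If $nh\le m$ for a fixed integer $m$, then $K_h*e(t)$ is a weighted average of $2m+1$ consecutive errors. Their covariance matrix is nonsingular, as it is for any stationary sequence with $\gamma(0)>0$ and $\gamma(k)\to0$ (Brockwell & Davis, 1991, Proposition 5.1.1). Thus $V(h)$ is bounded below by a positive constant depending on $m$ but not on $n$. Hence $h_{\rm M}$ exists for large $n$, and $nh_{\rm M}\to\infty$.

Suppose that $h_{\rm M}$ has a limit point $h>0$. Then $K_h*g=g$ on $T$, and so $K_h*g^{(l)}=g^{(l)}$ on $T$. At any $t\in T$ where $g^{(l)}$ takes its extreme value, this forces $g^{(l)}$ to be constant on $[t-h,t+h]$. The set of such $t$ is therefore nonempty, open and closed in $T$. This makes $g^{(l)}$ constant on $T$, contrary to Assumption 3. Hence $h_{\rm M}\to0$.

Let $L(x)=\{xK(x)\}'$. This kernel is bounded and even, with $\int L=0$ and $\int x^2L=-2C_2$. Since $K$ is Lipschitz, we may differentiate under the integral signs, using $h\,\partial K_h/\partial h=-L_h$. By (A1), the equation $M'(h)=0$ at $h=h_{\rm M}$ becomes

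$$D(h)=-2\int v\,(K_h*G-g)(L_h*G)=C_2^2Ih^4+O(h^{4+q}+h^2n^{-1}+n^{-2}).$$

On the other hand, for every $h\le\delta$,

$$D(h)=2\int v(t)\iint L(x)K(y)E\{e(t-hx)e(t-hy)\}\,dy\,dx\,dt.\tag{A4}$$

When multiplied by $(nh)^\alpha$, the expectation tends to $C_3|x-y|^{-\alpha}$ for $x\ne y$ as $nh\to\infty$. By (A2), it is dominated by $C|x-y|^{-\alpha}$. Moreover,

$$2C_3\int v\iint L(x)K(y)|x-y|^{-\alpha}\,dy\,dx=A,\tag{A5}$$

as is seen by differentiating $\int v\iint K_h(x)K_h(y)|x-y|^{-\alpha}\,dy\,dx=C_4h^{-\alpha}$ at $h=1$. Hence $D(h_{\rm M})\sim A(nh_{\rm M})^{-\alpha}$.

Since $n^{-1}=o\{(nh_{\rm M})^{-\alpha}\}$, the two expressions for $D(h_{\rm M})$ give $h_{\rm M}\sim h_{\rm opt}$. Then $n^{-1}=O(h_{\rm M}^4)$, so the relative error in the first expression is $O(h_{\rm M}^q)=O(r_n^2)$. □

*Proof of Theorem* 1. By (4) and (5),

$$\left(\frac{h_j}{h_{\rm M}}\right)^{4+\hat\alpha_j}=\Lambda_j\,\frac{D(h_{\rm M})}{C_2^2Ih_{\rm M}^4}\,\frac{I}{\hat I(b_j)}.$$

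Part (i) follows from the two propositions, because $r_n^2=o(b_j^q)$.

Proposition 2 and consistency give $\Lambda_j=(nh_{\rm M})^{\alpha-\hat\alpha_j}\{1+o_p(1)\}$, and $\log(nh_{\rm M})\asymp\log n$. If $\sup_j|\Lambda_j-1|=o_p(1)$, it follows that $\sup_j|\hat\alpha_j-\alpha|\log n=o_p(1)$. Then $\rho_j/\rho\to1$ in probability, uniformly in $j$, and Proposition 1 gives $\sup_{j\ge H}b_j^q=O_p(r_n)$. With (6), this proves (ii).

In (iii), $\Lambda_j$ does not depend on $j$. If (2) holds, then (6) gives $\Lambda_j\to1$ in probability. Hence $b_j^q=O_p(r_n)$ as before, and (6) now gives $\Lambda_j=1+O_p(r_n)$. □

The remaining arguments serve only to verify the condition of Theorem 1(ii) in particular cases.

**Lemma A3.** *Let Assumptions 1, 2 and 4 hold, together with* (9) *for some $0<\beta\le1$. Then, uniformly for $1/n\le h\le\delta$,*

$$D(h)=A(nh)^{-\alpha}[1+O\{(nh)^{-\beta}\}].$$

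*Proof.* Fix $t$ and $x$ in (A4). The expectation there is $f\{nh(x-y)\}$, where $f$ takes the values $\gamma(k)$, $k\in\mathbb Z$, on consecutive unit intervals. The interval for $k=0$ has a midpoint $z_0$ with $|z_0|\le\frac12$. Put

$$F(z)=\int_{z_0}^zf-\frac{C_3}{1-\alpha}\operatorname{sgn}(z)|z|^{1-\alpha},$$

so that $F'(z)=f(z)-C_3|z|^{-\alpha}$ almost everywhere.

At $z=z_0\pm(m+\frac12)$, the integral equals $\pm\frac12\sum_{|k|\le m}\gamma(k)$. Between consecutive such points it varies by $O\{(1+|z|)^{-\alpha}\}$. Thus (9) gives $|F(z)|\le C(1+|z|)^{1-\alpha-\beta}$. Since $1-\alpha-\beta>-1$, integration by parts gives

$$\int K(y)F'\{nh(x-y)\}\,dy=\frac1{nh}\int K'(y)F\{nh(x-y)\}\,dy=O\{(nh)^{-\alpha-\beta}\},$$

uniformly in $t$ and $x$. Substitute this in (A4) and use (A5). □

*Proof of Corollary* 1. By (8), the numerator of (5) is $A(nh_{\rm M})^{-\alpha}\{1+O_p(r_n)\}$, uniformly in $j$. It therefore suffices to show that $D(h_{\rm M})=A(nh_{\rm M})^{-\alpha}\{1+O(r_n)\}$. Under (9) this is Lemma A3, because $(nh_{\rm M})^{-q\alpha/8}\asymp r_n$.

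Under (10), formula (A1) gives, uniformly for $\frac12\le\lambda\le2$,

$$M(\lambda h_{\rm opt})=C_3C_4(nh_{\rm opt})^{-\alpha}\{\tfrac14\alpha\lambda^4+\lambda^{-\alpha}+O(r_n^2)\}.$$

The function $\frac14\alpha\lambda^4+\lambda^{-\alpha}$ has its minimum at $\lambda=1$ and has a positive second derivative. Since $h_{\rm M}\sim h_{\rm opt}$ and $M(h_{\rm M})\le M(h_{\rm opt})$, we obtain $h_{\rm M}/h_{\rm opt}=1+O(r_n)$. The required expansion now follows from (3) and Proposition 2. □
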